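\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Optimal debiasing of arbitrary sampling patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased projection completes a low-rank matrix by rescaling the rows and columns of the observations and truncating the SVD. Its bias is controlled by a spectral ratio $\lambda$ of the rescaled sampling pattern, and its variance by an effective degree $D$. We ask which pairs $(\lambda,D)$ can be reached on \emph{every} $d\times d$ pattern of density $\rho$. We give a polynomial-time rescaling that reaches $D\approx d\rho^{(1+\lambda)/(2\lambda)}$. The exponent is optimal, leading constant included, as $\lambda\to0$. For the second eigenvalue under symmetric rescaling it is exactly optimal at every $\lambda\in(0,1)$, so that $d^{2/(1+\lambda)}$ observations mark the threshold for ratio $\lambda$. The extremal pattern is a circulant band with power-law tails, which resists every symmetric rescaling because of conformal invariance.
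\end{abstract}

\section{Introduction}

In matrix completion one observes the entries of a low-rank matrix $M\in\R^{d\times d}$ on a set $\Omega\subseteq[d]\times[d]$, possibly with noise, and estimates the other entries. If $\Omega$ is fixed rather than random, parts of $M$ may be out of reach. Foucart, Needell, Pathak, Plan and Wootters~\cite{FNPPW} therefore measure the error against a rank-one weight matrix. Their \emph{debiased projection} multiplies the data entrywise by a rank-one matrix and then projects onto the matrices of rank $r$. They bound its error by two computable parameters. One measures how far the rescaled pattern is from rank one, and the other how much the rescaling amplifies the noise.

These parameters assess a rescaling that has already been chosen. We study what the best choice achieves.

\begin{question}\label{q}
Can every sampling pattern be debiased? Given only the number of observations, what is the best trade-off between the two parameters that can be guaranteed, and can it be found efficiently?
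\end{question}

\subsection{Background and motivation}

The two parameters compete. Discarding all but one observation leaves a pattern of rank one, with no averaging of the noise. Keeping all observations averages the noise but may leave no spectral gap.

\begin{example}\label{ex}
The running example of a bad pattern in~\cite{FNPPW} is the circulant band with $t\ll d$ entries per row. Its two largest eigenvalues are almost equal. However, the band is easy to debias: giving weight one to $(t+1)/2$ consecutive indices and weight zero to the others leaves an all-ones block.
\end{example}

In general there is no such block. A pattern of density $1/2$ need not contain a fully observed square of side $3\log_2d$. One has to find a dense piece that is also an expander, and the issue is how much must be discarded to reach it.

\subsection{Our results}

Every pattern of density $\rho$ can be rescaled in polynomial time to have spectral ratio about $\lambda$, while averaging the noise as well as a regular pattern with about
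\[
d\,\rho^{(1+\lambda)/(2\lambda)}
\]
observations per row (Theorem~\ref{thm:upper}). We test this exponent in the two settings considered in~\cite{FNPPW}.
\begin{itemize}
\item When $\lambda$ is small, as accurate completion requires, we allow all rescalings of rows and columns. The optimal exponent is $(1+o(1))/(2\lambda)$ (Theorem~\ref{thm:small}).
\item When $\lambda$ may be large, we consider the second eigenvalue of symmetric patterns under symmetric rescalings. The optimal exponent is exactly $(1+\lambda)/(2\lambda)$, for all $\lambda\in(0,1)$ (Theorem~\ref{thm:large}).
\end{itemize}
For instance, with $d^{3/2}$ observations and polynomially large effective degree, any eigenvalue ratio above $1/3$ can always be reached, and no ratio below $1/3$ can be guaranteed.

\subsection{Organization}

Section~\ref{sec:setup} defines the parameters and connects them to completion. Section~\ref{sec:results} states the results, and Section~\ref{sec:related} discusses earlier work. The upper bound is proved in Section~\ref{sec:upper}, and the two lower bounds in Sections~\ref{sec:small} and~\ref{sec:large}.

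\section{Set-up and Preliminaries}\label{sec:setup}

\subsection{Notation}

Throughout, $d\ge2$. The indicator matrix of $\Omega$ is $\one_\Omega$, and the \emph{density} of $\Omega$ is $|\Omega|/d^2$. Patterns may contain diagonal entries, as the band does. We write $\circ$ for the entrywise product and $X^{(p)}$ for an entrywise power, with negative powers of zero set to zero. The operator norm is $\|X\|$, and the largest absolute entry is $\|X\|_\infty$. Singular values are $s_1\ge s_2\ge\cdots$. Eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, ordered with their signs. For a target ratio $\lambda\in(0,1)$ we put
\[
\theta=\frac{\lambda}{1+\lambda}\in(0,1/2),\qquad\text{so that}\qquad \frac1{2\theta}=\frac{1+\lambda}{2\lambda}.
\]
The \emph{maximal correlation} $\corr(P)$ of a joint distribution $P$ is the least $c$ such that $|\Cov_P(\phi,\psi)|\le c\sqrt{\Var\phi\,\Var\psi}$ for all functions $\phi$ of the first variable and $\psi$ of the second.

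\subsection{Formal set-up}

A \emph{scaling} of $\Omega$ is a nonzero matrix $B=(ab^T)\circ\one_\Omega$ with $a,b\in[0,\infty)^d$. It is a \emph{symmetric scaling} if $\Omega$ is symmetric and $a=b$. Its \emph{spectral ratio} is $s_2(B)/s_1(B)$, and its \emph{effective degree} is
\[
\deg(B)=\frac{s_1(B)^2}{\mu(B)^2},
\]
where $\mu(B)$ is the largest Euclidean norm of a row or column of $B$. Always $\deg(B)\le d$. If $\Omega$ has $t$ entries in every row and column, then $\deg(\one_\Omega)=t$.

Normalize $s_1(B)=1$. By Perron--Frobenius, $B$ has top singular vectors $w^{(1/2)},u^{(1/2)}$, where $w,u$ are probability vectors. For a symmetric scaling we take $u=w$. Define
\begin{equation}\label{eq:WP}
W=wu^T,\qquad P=W^{(1/2)}\circ B=(fg^T)\circ\one_\Omega,
\end{equation}
where $f=a\circ w^{(1/2)}$ and $g=b\circ u^{(1/2)}$. Then $P$ is a probability distribution on $\Omega$ with marginals $w,u$, and
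\begin{equation}\label{eq:facts}
\|W^{(1/2)}-B\|=s_2(B),\qquad \corr(P)\le s_2(B),\qquad w_i,u_j\le\frac1{\deg(B)}.
\end{equation}
The second statement follows by testing the first on $w^{(1/2)}\circ\phi$ and $u^{(1/2)}\circ\psi$. The third is Cauchy--Schwarz applied to $w^{(1/2)}=Bu^{(1/2)}$ and its transpose. In particular, $W$ has total mass one and is spread over at least $\deg(B)$ rows and columns.

The scaling used in~\cite{FNPPW} for a weight $W$ is $B=W^{(-1/2)}\circ\one_\Omega$, and the two parameters there are $\|W^{(1/2)}-B\|$ and $\mu(B)$. Their error analysis applies unchanged to any scaling, as we now record.

\begin{lemma}[after \cite{FNPPW}]\label{lem:error}
Let $B$ and $W$ be as in \eqref{eq:WP}, and let $Z$ have i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. Let $X$ be the rank-$r$ truncated SVD of $B\circ(M+Z)$, and put $\hat M=W^{(-1/2)}\circ X$. With probability at least $1-1/(2d)$, simultaneously for all $M$ of rank at most $r$,
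\[
\|W^{(1/2)}\circ(M-\hat M)\|_F\le 2\sqrt2\,r\,\|M\|_\infty\,\frac{s_2(B)}{s_1(B)}+4\sqrt2\,\sigma\sqrt{\frac{r\log(2d)}{\deg(B)}} .
\]
\end{lemma}

\begin{proof}
Both $X$ and $W^{(1/2)}\circ M$ have rank at most $r$. Hence the left side is at most
\[
\sqrt{2r}\,\|X-W^{(1/2)}\circ M\|\le2\sqrt{2r}\left(\|(B-W^{(1/2)})\circ M\|+\|B\circ Z\|\right).
\]
Entrywise multiplication by $M$ increases the operator norm by a factor of at most $\sqrt r\,\|M\|_\infty$; see~\cite{FNPPW}. The Gaussian series bound of~\cite{Tropp} gives $\Pr\{\|B\circ Z\|>y\}\le2d\exp(-y^2/(2\sigma^2\mu(B)^2))$. Take $y=2\sigma\mu(B)\sqrt{\log(2d)}$.
\end{proof}

\subsection{Useful theorems}

We use the inequalities of Bernstein and Pinsker, and the entropy inequality
\begin{equation}\label{eq:DV}
\E_P\Phi\le\KL PQ+\log\E_Qe^{\Phi}.
\end{equation}
We also use that a $d\times d$ matrix with independent mean-zero entries in $[-1,1]$ has norm $O(\sqrt d)$ with probability tending to one~\cite{Ver}. Finally, we need the two-function form of Bonami's hypercontractive inequality.

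\begin{theorem}[see \cite{OD}]\label{thm:hyper}
Let $x,y$ be independent and uniform on $\{\pm1\}^k$, and let $c\in[0,1]$. For all real functions $\phi,\psi$,
\[
\E\Big[\phi(x)\psi(y)\prod_{l=1}^k(1+cx_ly_l)\Big]\le\big(\E|\phi|^{1+c}\;\E|\psi|^{1+c}\big)^{1/(1+c)}.
\]
\end{theorem}

\section{Results}\label{sec:results}

\subsection{General results}

\begin{theorem}[Every pattern can be debiased]\label{thm:upper}
Let $\Omega$ have density $\rho>0$. Let $\lambda\in(0,1)$ and $\eta\in(0,1]$ satisfy $\Lambda:=(1+3\eta)\lambda\le1$, and put
\[
D=\frac{\eta^2}{64}\Big(\frac\lambda4\Big)^{1/\eta}\,d\,\rho^{(1+\lambda)/(2\lambda)} .
\]
In time polynomial in $d$, $1/\lambda$ and $1/\eta$, one can find:
\begin{enumerate}
\item[(a)] a scaling $B$ with $s_2(B)\le\Lambda\,s_1(B)$ and $\deg(B)\ge D$;
\item[(b)] if $\Omega$ is symmetric, a symmetric scaling $B$ with $\lambda_2(B)\le\Lambda\,\lambda_1(B)$ and $\deg(B)\ge D$.
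\end{enumerate}
\end{theorem}

Time is counted in arithmetic operations, evaluations of $\exp$ and $\log$, and eigendecompositions. Combining part (a) with Lemma~\ref{lem:error} gives a completion guarantee with no hypothesis on the shape of $\Omega$. The weight is spread over at least $D$ rows and columns, and the weighted error is $O\big(r\lambda\|M\|_\infty+\sigma\sqrt{r\log(d)/D}\big)$.

\subsection{Case study: when $\lambda$ is small}

\begin{theorem}[Sharp leading constant]\label{thm:small}
For every $\eps\in(0,1)$ there is $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and $0<\rho\le1/2$, and let $d$ be large enough in terms of $\eps,\lambda,\rho$. There is a pattern of density at least $\rho$ for which every scaling with $s_2(B)\le(1-\eps)\lambda\,s_1(B)$ satisfies
\[
\deg(B)\le d\,\rho^{(1-\eps)/(2\lambda)} .
\]
\end{theorem}

This also constrains the original parameters of~\cite{FNPPW}. Indeed, if $W$ has rank one and $\|W^{(1/2)}-B\|\le\delta\|W^{(1/2)}\|_F$ with $\delta<1$, then $s_2(B)/s_1(B)\le\delta/(1-\delta)$ by Weyl's inequality.

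\subsection{Case study: when $\lambda$ is large}

\begin{theorem}[Exact exponent]\label{thm:large}
For every $\lambda\in(0,1)$ and $\eps>0$ there is $C$ with the following property. For all $d\ge C$ and $\rho\in(0,1]$, there is a symmetric pattern of density at least $\rho$ for which every symmetric scaling with $\lambda_2(B)\le(\lambda-\eps)\lambda_1(B)$ satisfies
\[
\deg(B)\le C\left(d\,\rho^{(1+\lambda)/(2\lambda)}+\log^6d\right).
\]
\end{theorem}

The pattern is the band of Example~\ref{ex} with tails added. An entry at cyclic distance $m\ge t$ from the diagonal is observed with probability about $(t/m)^{2\theta}$.

\begin{corollary}\label{cor}
Fix $1<\alpha<2$ and $0<\delta<\alpha-1$. As $d\to\infty$,
\[
\max_{\Omega}\ \inf_{B}\ \frac{\lambda_2(B)}{\lambda_1(B)}\ \longrightarrow\ \frac{2-\alpha}{\alpha-2\delta}.
\]
Here $\Omega$ ranges over symmetric patterns with $|\Omega|\ge d^\alpha$, and $B$ over their symmetric scalings with $\deg(B)\ge d^\delta$.
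\end{corollary}

\begin{proof}
For $\rho=d^{\alpha-2}$, the exponent of $d$ in $d\rho^{(1+\lambda)/(2\lambda)}$ is strictly increasing in $\lambda$. It equals $\delta$ at $\lambda_*=(2-\alpha)/(\alpha-2\delta)\in(0,1)$. Apply Theorem~\ref{thm:upper}(b) with $\lambda$ slightly above $\lambda_*$ and $\eta$ small, and Theorem~\ref{thm:large} with $\lambda$ slightly below $\lambda_*$ and $\eps$ small.
\end{proof}

Letting $\delta\to0$ gives the threshold $\alpha=2/(1+\lambda)$.

\begin{remark}[Scope]
The lower bounds concern the parameters of scalings. They are not lower bounds for arbitrary estimators. Theorem~\ref{thm:upper}(b) does not control negative eigenvalues, and cannot, since $\Omega$ may be a bipartite graph; for completion one uses part (a). We do not determine the exact exponent in part (a) for fixed $\lambda$.
\end{remark}

\section{Related Work}\label{sec:related}

\subsection{Completion from a fixed pattern}

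Heiman, Schechtman and Shraibman~\cite{HSS} and Bhojanapalli and Jain~\cite{BJ} prove recovery when $\Omega$ is an expander. Chatterjee~\cite{Cha} characterizes the dense sequences of patterns that allow stable recovery of the whole matrix. Lee and Shraibman~\cite{LS} and Hazan et al.~\cite{Haz} compute weights, not necessarily of rank one, for which the error is small. Cheng and Ge~\cite{CG} reweight individual observations to restore a spectral gap, assuming that $\Omega$ contains a uniformly random pattern.

The closest work is~\cite{FNPPW}, which asks how good rank-one weights can be found. It analyzes patterns drawn from a rank-one distribution and patterns with flat leading eigenvectors. Theorem~\ref{thm:upper} needs neither assumption.

\subsection{Finding expanding pieces of a graph}

Peng, R\"odl and Ruci\'nski~\cite{PRR} show that every graph of density $\rho$ contains a large regular pair. For the related notion of a dense pair they obtain relative size $\rho^{O(1/\eps)}$, which is optimal up to the constant. Those notions concern edge counts between subsets. Our results concern the spectrum, and they identify the constant in the exponent. Boyd, Diaconis and Xiao~\cite{BDX} optimize a spectral gap over edge weights with the stationary distribution fixed. Here only vertex weights vary, and the stationary distribution varies with them.

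Several ideas in the proofs come from elsewhere. Maximizing a quadratic form over an $\ell_p$ sphere goes back to Motzkin and Straus~\cite{MS} for $p=1$. The second variation at such a maximum is the argument by which hypercontractivity bounds maximal correlation~\cite{AG}. Section~\ref{sec:upper} modifies it by letting the exponent vary from vertex to vertex. Section~\ref{sec:small} uses a coordinate-by-coordinate coupling in the style of Marton~\cite{Mar}. The pattern in Section~\ref{sec:large} is long-range percolation on a cycle~\cite{BB}. Its analysis uses Hersch's balancing argument~\cite{Her} and an inequality of Frank and Lieb~\cite{FL}, who combined the two to prove the sharp Hardy--Littlewood--Sobolev inequality.

\section{General Upper Bound}\label{sec:upper}

A first attempt at Theorem~\ref{thm:upper} is to maximize $f^T\one_\Omega f/\|f\|_{1+\lambda}^2$. This gives the right eigenvalue ratio, but the maximizer may be a star, whose effective degree is one. A single full row and column give a value of order $d^\theta$, while the constant vector gives $\rho d^{2\theta}$. We therefore use a functional in which the weights saturate at $1$. Each vertex then has its own local exponent, and Claim~\ref{cl:first} shows that this variation does no harm.

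\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (b), let $A=\one_\Omega$ and $\nu=1$. For (a), let
\[
A=\begin{pmatrix}0&\one_\Omega\\ \one_\Omega^T&0\end{pmatrix}\qquad\text{and}\qquad\nu=2.
\]
In both cases $A$ is symmetric of order $n=\nu d$ and has $\nu\rho d^2$ ones. It suffices to find a symmetric scaling of $A$ with $\lambda_2\le\Lambda\lambda_1$ and effective degree at least $D$. In case (a), its off-diagonal block then has $s_1=\lambda_1$, $s_2=\lambda_2$ and the same effective degree.

Define
\[
G(t)=t-\frac1\eta\log(1+e^{\eta t}),\qquad h(t)=G'(t)=\frac1{1+e^{\eta t}} .
\]
Then $G''=-\eta h(1-h)$ and $e^{G(t)}\le\min\{1,e^t\}$. For $t\in\R^n$ put $f_i=e^{G(t_i)}$, $h_i=h(t_i)$ and
\[
E=f^TAf,\qquad S=\sum_ie^{t_i},\qquad \Psi(t)=\tfrac12\log E-(1-\theta)\log S .
\]
Within this proof, let $P_{ij}=f_iA_{ij}f_j/E$, let $w$ be the marginal of $P$, and let $v_i=e^{t_i}/S$. For $\xi\in\R^n$ and $\phi_i=h_i\xi_i$, differentiation gives
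\begin{align}
\partial_i\Psi&=w_ih_i-(1-\theta)v_i,\label{eq:grad}\\
\xi^T(\nabla^2\Psi)\xi&=\tfrac12\Var_P(\phi_i+\phi_j)-\eta\,\E_w[h(1-h)\xi^2]-(1-\theta)\Var_v\xi.\label{eq:hess}
\end{align}
Fix the parameters
\[
\kappa=\eta\lambda,\qquad\tau=\frac{\kappa^2}{10^4\,n},\qquad\delta=\frac{\kappa\tau}2,\qquad\Delta=\Big(\frac\lambda4\Big)^{1/\eta}d\rho^{1/(2\theta)} .
\]

\begin{claim}\label{cl:point}
In polynomial time one can find $t$ with $\max_i|\partial_i\Psi|\le\delta$, $\nabla^2\Psi\preceq\delta I$ and $E/S\ge\Delta$.
\end{claim}

\begin{proof}
Start at $t_i=\eta^{-1}\log\lambda$ for all $i$, where $f_i=\theta^{1/\eta}$. Since $1+\lambda=(1-\theta)^{-1}\le4^\theta$ for $\theta\le1/2$, at this point
\begin{equation}\label{eq:start}
e^{2\Psi}=\nu^{2\theta-1}\rho\,d^{2\theta}\Big(\frac{\lambda^\theta}{1+\lambda}\Big)^{2/\eta}\ge\nu^{2\theta-1}\Delta^{2\theta}.
\end{equation}
Everywhere $E\le\min\{n,S\}^2$, so $\Psi\le\theta\log n$. Thus $\Psi$ can increase by only $O(\log n+1/\eta)$ from its starting value.

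The second and third derivatives of $\Psi$ along unit vectors are bounded by an absolute constant. If some $|\partial_i\Psi|>\delta$, a step of length $c\delta$ in that coordinate increases $\Psi$ by $c'\delta^2$. If the Hessian has an eigenvalue above $\delta$, a step of length $c\delta$ along the eigenvector, with the better sign, increases $\Psi$ by $c'\delta^3$. Here $c,c'>0$ are absolute. So after polynomially many steps the first two conditions hold.

At the final point, \eqref{eq:start} gives $E\ge\nu^{2\theta-1}\Delta^{2\theta}S^{2-2\theta}$. Also $E\le S^2/\nu$, where for $\nu=2$ we use that $A$ is bipartite. Hence $S\ge\nu\Delta$, and $E/S\ge\Delta^{2\theta}(S/\nu)^{1-2\theta}\ge\Delta$.
\end{proof}

At this point $t$, define
\[
J=\{i:w_ih_i^2\ge\tau\},\qquad q_i=(1+\eta)\frac{1-h_i}{h_i}+\kappa,\qquad B_{ij}=\frac{P_{ij}}{\sqrt{w_iq_i\,w_jq_j}}\quad(i,j\in J),
\]
and set all other entries of $B$ to zero. Then $B$ has the form $(aa^T)\circ A$. If $\phi$ is supported on $J$ and $x_i=\sqrt{w_iq_i}\,\phi_i$, then
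\begin{equation}\label{eq:rayleigh}
x^TBx=\E_P[\phi_i\phi_j],\qquad\|x\|_2^2=\E_w[q\phi^2].
\end{equation}

\begin{claim}
$\lambda_2(B)\le1$.
\end{claim}

\begin{proof}
Let $\phi$ be supported on $J$ with $\E_w\phi=0$, and put $\xi_i=\phi_i/h_i$. The first term of \eqref{eq:hess} equals $\E_w[h^2\xi^2]+\E_P[\phi_i\phi_j]$. By \eqref{eq:grad}, $(1-\theta)\Var_v\xi\le\E_w[h\xi^2]+\delta\|\xi\|_2^2$. The Hessian bound therefore gives
\[
\E_P[\phi_i\phi_j]\le(1+\eta)\,\E_w[h(1-h)\xi^2]+2\delta\|\xi\|_2^2 .
\]
By the definition of $J$, $\|\xi\|_2^2\le\E_w[\phi^2]/\tau$. So the right side is at most $\E_w[q\phi^2]$. By \eqref{eq:rayleigh}, $x^TBx\le\|x\|_2^2$ on a subspace of codimension at most one.
\end{proof}

\begin{claim}\label{cl:first}
$\lambda_1(B)\ge1/\Lambda$.
\end{claim}

\begin{proof}
Take $\phi_i=h_i$ on $J$ and $\phi_i=0$ elsewhere. Write $\bar h=\E_wh$ and $V=\Var_wh$. Summing \eqref{eq:grad} gives $|\bar h-(1-\theta)|\le n\delta$. By Cauchy--Schwarz, $\Cov_P(h_i,h_j)\ge-V$ and $\sum_{i\notin J}w_ih_i\le\sqrt{n\tau}=\kappa/100$. Therefore
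\begin{align*}
\E_P[\phi_i\phi_j]&\ge\bar h^2-V-\kappa/50,\\
\E_w[q\phi^2]&\le(1+\eta)\big(\bar h(1-\bar h)-V\big)+\kappa(\bar h^2+V).
\end{align*}
With $Q(z)=(\Lambda-\kappa)z^2-(1+\eta)z(1-z)$, these give
\[
\Lambda\,\E_P[\phi_i\phi_j]-\E_w[q\phi^2]\ \ge\ Q(\bar h)+(1+\eta-\kappa-\Lambda)V-\kappa/50 .
\]
The coefficient of $V$ is nonnegative, because $\Lambda\le1$ and $\kappa\le\eta$. At $z=1-\theta$ we have $z(1-z)=\lambda z^2$, so $Q(z)=\kappa z^2\ge\kappa/4$. Since $|Q'|\le4$ on $[0,1]$, the right side is at least $\kappa/4-4n\delta-\kappa/50>0$. Now apply \eqref{eq:rayleigh}.
\end{proof}

It remains to bound the rows of $B$. For $j\in J$, \eqref{eq:grad} and $\delta\le\tau\le w_j$ give $v_j/2\le(1-\theta)v_j\le2w_j$. Hence $w_j\ge f_j/(4S)$. As $f_i\le1$, Claim~\ref{cl:point} gives $P_{ij}/w_j\le4S/E\le4/\Delta$. Since $q\ge\kappa$, every $i\in J$ satisfies
\[
\sum_jB_{ij}^2\le\frac1{\kappa^2}\sum_{j\in J}\frac{P_{ij}}{w_i}\cdot\frac{P_{ij}}{w_j}\le\frac4{\kappa^2\Delta}.
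\]
Thus $\deg(B)\ge\kappa^2\Delta/(4\Lambda^2)\ge\eta^2\Delta/64=D$.
\end{proof}

\section{Case study: when $\lambda$ is small}\label{sec:small}

We first construct a matrix of sampling probabilities whose correlation survives every sufficiently spread scaling. We then draw $\Omega$ from it.

\subsection{A kernel on the cube}

In this subsection, $o(\cdot)$ refers to $\lambda\to0$ with $\eps$ fixed, uniformly in $\rho\le1/2$. Set
\[
H=\frac{(1-\eps)\log(1/\rho)}{2\lambda},\qquad k=\lceil H/\sqrt\lambda\,\rceil,\qquad T=(2+\eps)H .
\]
Then $\lambda H$ is bounded below, $H=o(k)$, $\lambda k=o(H)$ and $\sqrt k=o(H)$. For $x,y\in\{\pm1\}^k$ let
\[
K(x,y)=\min\big\{1,\ e^{\lambda(\ip xy-T)}\big\}.
\]
By Jensen's inequality, the average of $K$ is at least $e^{-\lambda(T+\sqrt k)}$. This exceeds $\rho$ for small $\lambda$, since $\lambda T\le(1-\eps/2)\log(1/\rho)$.

\begin{lemma}\label{lem:cube}
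Let $\lambda$ be small enough in terms of $\eps$. Let $P(x,y)=f(x)K(x,y)g(y)$, with $f,g\ge0$, be a probability distribution whose marginals $w,u$ are pointwise at most $e^H2^{-k}$. Then $\corr(P)>(1-\eps)\lambda$.
\end{lemma}

\begin{proof}
Suppose that $\corr(P)\le(1-\eps)\lambda$. For a coupling $Q$ of $w$ and $u$, write $I(Q)=\KL Q{w\otimes u}$. The function $\log(P/(w\otimes u))-\log K$ is a function of $x$ plus a function of $y$. So it has the same mean under all couplings, and
\begin{equation}\label{eq:opt}
\big(\E_P\log K-I(P)\big)-\big(\E_Q\log K-I(Q)\big)=\KL QP\ge0 .
\end{equation}
We will construct a coupling $Q$ that violates this.

Let $m_l=\E_w[x_l\mid x_1,\dots,x_{l-1}]$ and $\tilde x_l=x_l-m_l$. Define $m_l'$ and $\tilde y_l$ from $u$ in the same way. Both $w$ and $u$ have divergence at most $H$ from the uniform distribution. The chain rule and Pinsker's inequality give
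\[
\E\|m\|_2^2\le2H,\qquad\E\|m'\|_2^2\le2H.
\]
Also $\tilde x$ and $\tilde y$ have mean zero and expected squared norm at most $k$. Expand $x-\E x=\tilde x+(m-\E m)$, and likewise $y-\E y$. For every coupling $R$ with $\corr(R)\le\lambda$, we obtain
\begin{equation}\label{eq:white}
\big|\E_R\ip xy-\ip{\E x}{\E y}-\E_R\ip{\tilde x}{\tilde y}\big|\le\lambda\big(2\sqrt{2kH}+2H\big)=o(\lambda k).
\end{equation}

Now define
\[
Q(x,y)=w(x)u(y)\prod_{l=1}^k(1+\lambda\tilde x_l\tilde y_l).
\]
The factors are positive for $\lambda<1/4$. Summing out the coordinates from last to first shows that $Q$ is a coupling of $w$ and $u$. Under $Q$, given the first $l-1$ coordinates of both vectors, $\tilde x_l$ and $\tilde y_l$ have mean zero, variances $1-m_l^2$ and $1-m_l'^2$, and covariance $\lambda(1-m_l^2)(1-m_l'^2)$.

Every mean-zero function of $x$ has the form $\sum_l\phi_l(x_1,\dots,x_{l-1})\tilde x_l$, and similarly for $y$. Terms with different indices $l$ are orthogonal under $Q$. So Cauchy--Schwarz gives $\corr(Q)\le\lambda$. Moreover,
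\begin{equation}\label{eq:Q}
\E_Q\ip{\tilde x}{\tilde y}\ge\lambda(k-4H),\qquad I(Q)\le k\big(\lambda^2/2+O(\lambda^3)\big).
\end{equation}
The second bound follows from the chain rule and $(1+z)\log(1+z)=z+z^2/2+O(|z|^3)$.

Next we show that the truncation in $K$ is negligible under $Q$. Let $b=\eps H/k$. We have $e^{b\ip xy}=(\cosh b)^k\prod_l(1+x_ly_l\tanh b)$. Apply Theorem~\ref{thm:hyper} to the densities $2^kw$ and $2^ku$, which have mean one and are at most $e^H$. This gives
\[
\E_{w\otimes u}\,e^{b(\ip xy-T)}\le e^{kb^2/2+2bH-bT}=e^{-\eps^2H^2/(2k)}=o(1).
\]
By \eqref{eq:DV} and \eqref{eq:Q},
\begin{equation}\label{eq:trunc}
\E_Q(\ip xy-T)_+\le\frac{\lambda^2k+o(1)}{b}=\lambda k\cdot\frac{\lambda^2k+o(1)}{\eps\lambda H}=o(\lambda k).
\end{equation}

Write $\Gamma=\E_P\ip{\tilde x}{\tilde y}$, and note that $\log K=\lambda(\ip xy-T)-\lambda(\ip xy-T)_+$. Substitute \eqref{eq:white} for both $P$ and $Q$, together with \eqref{eq:Q} and \eqref{eq:trunc}, into \eqref{eq:opt}. The result is
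\begin{equation}\label{eq:gain}
\lambda\Gamma-I(P)\ge\lambda^2k/2-o(\lambda^2k).
\end{equation}
Under $w\otimes u$, the products $\tilde x_l\tilde y_l$ are martingale differences bounded by $4$, with conditional variance at most $1$. Hence $\log\E_{w\otimes u}e^{c\ip{\tilde x}{\tilde y}}\le k(c^2/2+O(c^3))$ for $c=(1-\eps)\lambda$. By \eqref{eq:DV},
\[
I(P)\ge c\,\Gamma-c^2k/2-o(\lambda^2k).
\]
Adding this to \eqref{eq:gain} and dividing by $\eps\lambda$ gives $\Gamma\ge(1-\eps/2-o(1))\lambda k$. But $\Gamma\le\corr(P)\,k\le(1-\eps)\lambda k$, a contradiction.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Fix $\eps,\lambda,\rho$, and let $d\to\infty$. Label the indices in $[d]$ by points of $\{\pm1\}^k$ as evenly as possible, and regard $K$ as a $d\times d$ matrix through these labels. Put $(i,j)$ in $\Omega$ independently with probability $K_{ij}$. For large $d$ we may fix an outcome of density at least $\rho$ with $\|\one_\Omega-K\|=O(\sqrt d)$.

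Suppose that for infinitely many $d$ some scaling has $s_2\le(1-\eps)\lambda s_1$ and effective degree at least $de^{-H}$. Let $P=(fg^T)\circ\one_\Omega$ be as in \eqref{eq:WP}, and let $\bar P$ be the induced distribution on pairs of labels. Pass to a subsequence along which $\bar P$ converges to some $P_\infty$. By \eqref{eq:facts}, the marginals of $P_\infty$ are at most $e^H2^{-k}$, and $\corr(P_\infty)\le(1-\eps)\lambda$. To contradict Lemma~\ref{lem:cube}, it suffices to show that the entrywise quotient $P_\infty/K$ has rank one.

Let $U$ and $U'$ index the $\ell=\lceil d^{0.9}\rceil$ largest entries of $f$ and of $g$, respectively. Put $f_*=\min_Uf$ and $g_*=\min_{U'}g$. The rectangle $U\times U'$ contains at least $\ell^2\min K-O(\ell\sqrt d)$ elements of $\Omega$, and its $P$-mass is at most one. So $f_*g_*=O(\ell^{-2})$.

Set $f$ to zero on $U$ and $g$ to zero on $U'$. By \eqref{eq:facts}, this removes mass at most $2\ell e^H/d\to0$. The remaining vectors satisfy $\|f\|_2\|g\|_2\le df_*g_*$. Replacing $\one_\Omega$ by $K$ therefore changes the mass of each pair of labels by $O(d^{3/2}/\ell^2)\to0$. Thus $P_\infty/K$ is a nonzero limit of nonnegative matrices of rank at most one, as required.
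\end{proof}

\section{Case study: when $\lambda$ is large}\label{sec:large}

Here $\lambda\in(0,1)$ is arbitrary and fixed. Implied constants depend only on $\lambda$.

\subsection{A kernel on the circle}

Let $\mathbb T$ be the unit circle in $\mathbb C=\R^2$, with arc length measure. By a \emph{M\"obius map} we mean $\gamma(\omega)=(\omega-z)/(1-\bar z\omega)$ with $|z|<1$. It is a diffeomorphism of $\mathbb T$, and
\begin{equation}\label{eq:mobius}
|\gamma\omega-\gamma\omega'|^2=|\gamma'(\omega)|\,|\gamma'(\omega')|\,|\omega-\omega'|^2 .
\end{equation}
The next two lemmas are known. Their proofs on the circle are short, so we include them.

\begin{lemma}[Frank and Lieb~\cite{FL}]\label{lem:FL}
The kernel $|\omega-\omega'|^{-2\theta}$ is positive semidefinite. For every bounded real function $F$ on $\mathbb T$ and every M\"obius map $\gamma$,
\[
\iint F(\omega)F(\omega')\,\frac{\ip{\gamma\omega}{\gamma\omega'}-\lambda}{|\omega-\omega'|^{2\theta}}\,d\omega\,d\omega'\ge0 .
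\]
\end{lemma}

\begin{proof}
By \eqref{eq:mobius}, the substitution $\tilde F(\gamma\omega)=F(\omega)|\gamma'(\omega)|^{\theta-1}$ reduces the inequality to the case where $\gamma$ is the identity. Up to a positive factor, the kernel has Fourier coefficients $c_m=\int_0^{2\pi}\sin^{-2\theta}(y/2)\cos(my)\,dy$. Integrating the derivative of $\sin^{1-2\theta}(y/2)\cos((m+\frac12)y)$ over $[0,2\pi]$ gives
\[
(m+1-\theta)\,c_{m+1}=(m+\theta)\,c_m .
\]
So all $c_m$ are positive, $c_1=\lambda c_0$, and $\lambda c_m\le c_{m+1}\le c_m$ for $m\ge0$. After multiplication by $\cos y-\lambda$, the coefficients become $(c_{m-1}+c_{m+1})/2-\lambda c_m$. This is zero for $m=0$ and at least $(1-\lambda)c_m/2$ for $m\ge1$.
\end{proof}

\begin{lemma}[Hersch balancing~\cite{Her}]\label{lem:hersch}
Let $\sum_iw_i\delta_{\omega_i}$ be a finitely supported probability measure on $\mathbb T$ that gives every point mass less than $1/2$. Then $\sum_iw_i\gamma(\omega_i)=0$ for some M\"obius map $\gamma$.
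\end{lemma}

\begin{proof}
By the condition on point masses, $\sum_iw_i\log\big(|\omega_i-z|^2/(1-|z|^2)\big)\to+\infty$ as $|z|\to1$. So this function has a minimum in the open disc. Its derivative in $\bar z$ is $-(1-|z|^2)^{-1}\sum_iw_i(\omega_i-z)/(1-\bar z\omega_i)$, which must vanish there.
\end{proof}

\subsection{The sampling pattern}

Let $1\le N\le d$, and cut $\mathbb T$ into $N$ equal arcs. Assign an arc $I_i$ to each $i\in[d]$, using each arc at most $t=\lceil d/N\rceil$ times. Let $K_{ij}$ be the average of $|\omega-\omega'|^{-2\theta}$ over $I_i\times I_j$, divided by its average over $I_1\times I_1$. Then $K_{ii}=1$, and $0<K_{ij}\le1$ by positive semidefiniteness. Since $2\theta<1$,
\begin{equation}\label{eq:decay}
K_{ij}\asymp(1+\dist(i,j))^{-2\theta},
\end{equation}
where $\dist(i,j)$ is the number of steps between $I_i$ and $I_j$ around the cycle of arcs.

For $i\le j$, put $(i,j)$ and $(j,i)$ in $\Omega$ with probability $K_{ij}$, independently over such pairs. Let $A=\one_\Omega$, and note that $A_{ii}=1$. Fix a small $\eps>0$, and write $X(U,V)$ for the sum of the entries of $X$ in $U\times V$. By Bernstein's inequality,
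\[
\Pr\big\{|(A-K)(U,V)|>\eps K(U,V)+y\big\}\le2e^{-c\eps y}
\]
for an absolute $c>0$. There are at most $(d+1)^{2m}$ pairs with $\max\{|U|,|V|\}=m$. By a union bound, we can fix an outcome such that
\begin{equation}\label{eq:rect}
|(A-K)(U,V)|\le\eps K(U,V)+L_0\max\{|U|,|V|\}\qquad\text{for all }U,V\subseteq[d],
\end{equation}
with $L_0=O(\eps^{-1}\log d)$.

A scaling may be chosen after $\Omega$ and may have entries of very different sizes. The next lemma shows that a large effective degree nevertheless prevents it from distinguishing $A$ from $K$.

\begin{lemma}\label{lem:compare}
Let $\eps$ be small enough, and let $C$ and $d$ be large in terms of $\lambda,\eps$. Let $B=(aa^T)\circ A$ be a symmetric scaling with $\lambda_1(B)=1$ and $\deg(B)\ge C\log^6d$, and let $f$ be as in \eqref{eq:WP}. Then $f^TKf\le2$, and
\[
\big|(f\circ\phi)^T(A-K)(f\circ\phi)\big|=O(\eps)\qquad\text{for all }\phi\in[-1,1]^d .
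\]
\end{lemma}

\begin{proof}
Put $L=3L_0\log d$. Call a matrix $R$ \emph{light} if $0\le R\le A+K$ entrywise and all row sums of $R$ are at most $L$. Let $\Sigma$ be the maximum of $f^TRf$ over light matrices. We first bound the discrepancy in terms of $\Sigma$, and then bound $\Sigma$.

\begin{claim}\label{cl:peel}
If $0\le f',f''\le f$ entrywise, then $|f'^T(A-K)f''|\le2\eps f^TKf+2\Sigma$.
\end{claim}

\begin{proof}
Fix a sign and let $X=\pm(A-K)-\eps K$. By \eqref{eq:rect}, every nonempty rectangle has a row or column whose $X$-sum within the rectangle is at most $L_0$. Starting from $U\times V$, delete such lines one at a time until nothing remains. The $X$-sum of each deleted line is at most the smaller of $L_0$ and its $(A+K)$-sum. Scale the entries of $A+K$ on that line down so that they sum to this minimum. In this way we bound $X(U,V)$ by the total of the entries of two matrices between $0$ and $A+K$, both supported on $U\times V$. The first has row sums at most $L_0$, and the second has column sums at most $L_0$.

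Let $p=\max_if_i$. Then
\[
f'^TXf''=\int_0^p\!\!\int_0^pX(\{f'>y\},\{f''>z\})\,dy\,dz .
\]
The region $\min\{y,z\}<pd^{-3}$ contributes at most $2p^2/d\le\eps f^TKf$, because $K_{ii}=1$. For the other pairs $(y,z)$, let $R^{y,z}$ be the first of the two matrices above, and define
\[
R_{ij}=\frac1{f_if_j}\int_{pd^{-3}}^p\int_{pd^{-3}}^pR^{y,z}_{ij}\,dy\,dz ,
\]
with $R_{ij}=0$ if $f_if_j=0$. The integrand vanishes unless $y<f_i$ and $z<f_j$. Hence $R\le A+K$, and $\sum_jR_{ij}\le\int_{pd^{-3}}^pL_0\,dz/z=L$. So $R$ is light, and the matrices $R^{y,z}$ contribute $f^TRf\le\Sigma$. The matrices with bounded column sums contribute at most $\Sigma$ by transposition.
\end{proof}

\begin{claim}\label{cl:light}
$\Sigma\le\eps(1+f^TKf)$.
\end{claim}

\begin{proof}
Write $\mu=\mu(B)\le C^{-1/2}\log^{-3}d$. Split a light matrix as $R'+R''$ with $0\le R'\le A$ and $0\le R''\le K$. By Cauchy--Schwarz,
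\[
f^TR'f=\sum_{i,j}R'_{ij}\sqrt{w_i}\,B_{ij}\sqrt{w_j}\le\Big(\sum_{i,j}R'_{ij}w_i\Big)^{1/2}\Big(\sum_{i,j}B_{ij}^2w_j\Big)^{1/2}\le\sqrt L\,\mu .
\]
For $R''$ we use the geometry of the cycle. Fix $j$, and group the indices $i$ by the dyadic range of $1+\dist(i,j)$. If $i$ and $i'$ are in the same group, then $K_{ij}=O(K_{ii'})$ by \eqref{eq:decay}. So each group contributes $O(1)$ to the sum $\sum_iK_{ij}f_i/(Kf)_i$, and the whole sum is $O(\log d)$. Also $a_j^2=B_{jj}\le\mu$, so $\|f\|_2^2=\sum_ja_j^2w_j\le\mu$. Therefore
\[
f^TR''f\le\Big(\sum_{i,j}R''_{ij}f_i(Kf)_i\Big)^{1/2}\Big(\sum_jf_j^2\sum_i\frac{K_{ij}f_i}{(Kf)_i}\Big)^{1/2}=O\Big(\sqrt{L\mu\log d\cdot f^TKf}\Big).
\]
Since $L\mu\log d=O(\eps^{-1}C^{-1/2})$, the claim follows for large $C$.
\end{proof}

Split $\phi$ into its positive and negative parts. Claims~\ref{cl:peel} and~\ref{cl:light} bound the quantity in the lemma by $16\eps(1+f^TKf)$. Taking $\phi\equiv1$ and recalling that $f^TAf=1$ shows that $f^TKf\le2$ for small $\eps$.
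\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Take $N=\min\{d,\lfloor c_0\rho^{-1/(2\theta)}\rfloor\}$, where $c_0>0$ is small and depends only on $\lambda$. If $N=0$, the theorem is trivial because $\deg(B)\le d$. Otherwise use the pattern above. By \eqref{eq:decay} and \eqref{eq:rect} with $U=V=[d]$, its density is at least a constant multiple of $N^{-2\theta}$ for large $d$. So it is at least $\rho$ when $c_0$ is small. Also $t=O(1+d\rho^{1/(2\theta)})$.

Let $B$ be a symmetric scaling with $\lambda_1(B)=1$ and $\deg(B)\ge C(t+\log^6d)$. We show that $\lambda_2(B)\ge\lambda-O(\eps)$. This proves the theorem after adjusting $\eps$ and $C$.

Let $w,f,P$ be as in \eqref{eq:WP}, and let $\omega_i$ be the midpoint of $I_i$. By \eqref{eq:facts}, the indices assigned to any one arc have total $w$-mass at most $1/C$. Lemma~\ref{lem:hersch} provides a M\"obius map $\gamma$ for which the unit vectors $\zeta_i=\gamma(\omega_i)$ satisfy $\sum_iw_i\zeta_i=0$. The vectors $(\sqrt{w_i}\operatorname{Re}\zeta_i)_i$ and $(\sqrt{w_i}\operatorname{Im}\zeta_i)_i$ are then orthogonal to the top eigenvector $w^{(1/2)}$, and their squared norms sum to one. Hence
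\begin{equation}\label{eq:test}
\lambda_2(B)-\lambda\ \ge\ \sum_{i,j}f_iA_{ij}f_j\big(\ip{\zeta_i}{\zeta_j}-\lambda\big).
\end{equation}
Let $J$ be the set of $i$ for which the arc $\gamma(I_i)$ has length at most $\eps$. We make three changes to the right side of \eqref{eq:test}, each of which costs $O(\eps)$.

First, restrict the sum to $i,j\in J$. At most $2\pi/\eps$ arcs have an image longer than $\eps$, so the indices outside $J$ have $w$-mass at most $2\pi/(\eps C)\le\eps$.

Second, replace $A$ by $K$. This is Lemma~\ref{lem:compare}, applied to the restrictions to $J$ of $\operatorname{Re}\zeta$, of $\operatorname{Im}\zeta$ and of the constant $1$.

Third, write $K_{ij}$ as an average over $(\omega,\omega')\in I_i\times I_j$, and replace $\ip{\zeta_i}{\zeta_j}$ by $\ip{\gamma\omega}{\gamma\omega'}$ inside the average. The two differ by at most $2\eps$ for $i,j\in J$, and $f^TKf\le2$.

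What remains is a positive multiple of the integral in Lemma~\ref{lem:FL}, with $F=\sum_{i\in J}f_i\one_{I_i}$. That integral is nonnegative, so $\lambda_2(B)\ge\lambda-O(\eps)$.
\end{proof}

\end{document}
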